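# The null eigenvalues of a curve time series: limit law, exact moment condition and validity of the bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dimension $d$ of a curve time series is commonly read from the eigenvalues $\hat\theta_j$ of an operator built from lagged autocovariances. For aggregate and non-aggregate data, the rate $\hat\theta_{d+1}=O_p(n^{-1})$ is known under $\psi$-mixing and four moments. We obtain the joint limit law of all the null eigenvalues under weaker assumptions. For i.i.d. noise and at least two lags, one of them of full rank, the rate holds if and only if the noise has finite variance. In the same setting, the usual residual bootstrap test is consistent if and only if the noise components inside and outside the dynamic space are uncorrelated. Otherwise its asymptotic size can be arbitrarily close to one. We also give a valid bootstrap, and a finite-sample form of the rate that needs neither stationarity nor moments.

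## 1 Introduction

Sequences of curves arise in finance, demography and many other fields. The curves are recorded with error, and an early step in their analysis is to decide how many components carry the dynamics. Hall and Vial (2006) treat independent curves by letting the noise vanish. Bathia et al. (2010) instead filter the noise out with lagged autocovariances. They construct an operator whose rank is the dimension $d$, and select $d$ by a residual bootstrap test.

Fonseca and Pinheiro (2018) implement this method with wavelets, and their main theorem extends its rates to aggregate data. The distinctive assertion of that theorem is that the estimators of the zero eigenvalues are $O_p(n^{-1})$.

Related rates are available for Hilbertian series (Horta and Ziegelmann 2016), for vector series of growing dimension (Lam and Yao 2012) and for panels of curves (Guo et al. 2021). Otto and Salish (2022) give a consistent information criterion. The closest distributional result is due to Virta and Nordhausen (2021). It is a chi-squared limit for a different, whitened statistic, in a finite-dimensional model with linear sources and four moments. The bootstrap of Bathia et al. was supported by simulation and remains in use (Wouters and Diks 2026). For the operators of Bathia et al. and of Fonseca and Pinheiro, we know of no limit law for the null eigenvalues, no necessary condition for their rate, and no proof or disproof of the validity of the bootstrap.

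This paper supplies all three.

* Theorem 1 replaces the rates for the null eigenvalues and eigenfunctions by limit laws, under weaker hypotheses.
* Theorem 2 identifies finite noise variance as the exact condition for the rate $n^{-1}$. The signal need only be ergodic and square integrable.
* Theorem 3 gives a self-normalized form of the rate for every sample size and every signal.
* Theorem 4 determines when the residual bootstrap is consistent and how badly it can fail. Theorem 5 gives a replacement.

Several ingredients are classical. Reducing small singular values to a doubly projected perturbation goes back, for matrices, to Eaton and Tyler (1994) and Robin and Smith (2000); see Li and Hsing (2010) for functional data. We also use the martingale decomposition of Gordin (1969) and the coupling method of Bickel and Freedman (1981). Projecting a bootstrap perturbation onto estimated null spaces is an idea used by Chen and Fang (2019).

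Section 2 sets up the problem and Section 3 describes the bootstrap tests. Section 4 states our dependence condition and verifies it in two cases. The results are proved in Section 5 and applied to a standard simulation design in Section 6. Section 7 concludes.

## 2 Functional dimension estimation

Let $H$ be a real separable Hilbert space, such as $L^2(\mathcal I)$ or a space of wavelet coefficients. Write $(x\otimes y)f=\langle y,f\rangle x$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\mathcal S}$ is the Hilbert–Schmidt norm, and $s_j(\cdot)$ is the $j$th singular value. We observe
$$Y_t=X_t+\varepsilon_t,\qquad t=1,\dots,n,$$
where $X_t-\mu$ lies in a subspace $\mathscr M$ of dimension $d\ge1$. All our statistics are translation invariant, so we take $\mu=0$. Let $P$ be the orthogonal projector onto $\mathscr M$, and let $Q=\mathrm{Id}-P$.

Except in Theorem 3, $\{Y_t\}$ is strictly stationary and centred, and the noise is white and uncorrelated with the signal. Thus
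$$M_k:=E[Y_0\otimes Y_k]=E[X_0\otimes X_k]=PM_kP,\qquad k\ge1 .$$

Fix an $m\times p$ matrix $w$ of rank $m$, with columns $w_1,\dots,w_p$, and let $\Omega=ww^\top$. With $y_t=Y_t-\bar Y$, define
$$\mathcal M_a=\sum_{k=1}^p w_{ak}M_k,\qquad K=\sum_{a=1}^m\mathcal M_a\mathcal M_a^*,\qquad \hat M_k=\frac1N\sum_{t=1}^N y_t\otimes y_{t+k},$$
where $n-N\ge p$ is fixed. The estimator $\hat K$ is obtained by replacing $M_k$ with $\hat M_k$.

Bathia et al. take $w=I_p$ and $N=n-p$. Aggregation with weights $(\omega_0,\dots,\omega_{\delta-1})\neq0$ corresponds to $m=p-2\delta+2$ and $N=n-p-\delta+1$. The rows of $w$ are then the consecutive shifts of $(\sum_s\omega_s\omega_{s+|h|})_{|h|<\delta}$, and these are linearly independent.

Except in Theorem 3, we assume that $K$ has rank $d$. Let $\hat\theta_1\ge\hat\theta_2\ge\cdots$ be the eigenvalues of $\hat K$, with a complete orthonormal system of eigenfunctions $\hat\psi_j$. Let $\hat P$ project onto $\hat\psi_1,\dots,\hat\psi_d$, and let $\hat Q=\mathrm{Id}-\hat P$.

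Theorem 1 of Fonseca and Pinheiro assumes the following.

* **C1.** $\{Y_t\}$ is $\psi$-mixing with $\sum_l l\,\psi^{1/2}(l)<\infty$.
* **C2.** $E\|Y_0\|^4<\infty$.
* **C3.** The $d$ nonzero eigenvalues of $K$ are distinct.
* **C4.** Signal and noise are uncorrelated.

Its parts (i) and (ii) give root-$n$ rates for $\hat K$ and its leading eigenpairs. Its parts (iii) and (iv), which we improve, state that
$$\hat\theta_j=O_p(n^{-1}),\qquad \|P\hat\psi_j\|=O_p(n^{-1/2}),\qquad j>d.\tag{1}$$

We work with a factorization of $K$. For $c\in\mathbb R^m$ and $v\in H$, write $cv=(c_1v,\dots,c_mv)\in H^m$, and let $P$ and $Q$ act on $H^m$ coordinatewise. Put
$$W_t=\sum_k w_kY_{t+k},\quad \hat W_t=\sum_kw_ky_{t+k},\quad A=E[Y_0\otimes W_0],\quad \hat A=\frac1N\sum_{t=1}^Ny_t\otimes\hat W_t .$$
Then $K=AA^*$ and $\hat K=\hat A\hat A^*$. If $\bar Y_N$ and $\bar W_N$ denote averages over $t\le N$, and $\bar w=\sum_kw_k$, then
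$$\hat A=\frac1N\sum_{t=1}^NY_t\otimes W_t-\bar Y\otimes\bar W_N-(\bar Y_N-\bar Y)\otimes\bar w\bar Y.\tag{2}$$

Let $R$ be the projector onto $\ker A\subset H^m$. Since $AQ=0$, we have $RQ=QR=Q$. Define
$$\mathscr D=\{v\in\mathscr M: R(cv)=0\text{ for all }c\in\mathbb R^m\}.$$
Then
$$\mathscr D=\mathscr M\ \text{ if } m=1,\qquad \mathscr D=\{0\}\ \text{ if } m\ge2\text{ and some }\mathcal M_a\text{ has rank }d.\tag{3}$$
Indeed, $R(cv)=0$ means that $cv=(\mathcal M_a^*g)_{a\le m}$ for some $g\in\mathscr M$. For $m=1$ this is always solvable. In the second case, take $c\ne0$ with $c_a=0$, which forces $g=0$ and $v=0$. We call the second case the *multi-lag case*. It is the usual one in practice.

## 3 Bootstrap tests for the dimension

To test that the dimension is $r$, one compares $n\hat\theta_{r+1}$ with the conditional upper $\alpha$-quantile of a bootstrap statistic. Let $\hat Q_r$ and $\hat R_r$ project onto the orthogonal complements of the $r$ leading left and right singular vectors of $\hat A$.

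The *residual bootstrap* of Bathia et al. is the ordinary bootstrap of Fonseca and Pinheiro. It draws $u_1^{\rm b},\dots,u_n^{\rm b}$ with replacement from $\hat Q_ry_1,\dots,\hat Q_ry_n$ and sets
$$Y_t^{\rm b}=\bar Y+(\mathrm{Id}-\hat Q_r)y_t+u_t^{\rm b}.$$
Its statistic is $n\hat\theta^{\rm b}_{r+1}$, computed from these curves.

The *multiplier bootstrap* that we propose draws independent standard normal variables $g_t$ and uses
$$L_r^{\rm mult}=\Big\|N^{-1/2}\sum_{t=1}^Ng_t\,\hat Q_ry_t\otimes\hat R_r\hat W_t\Big\|^2 .$$

## 4 Two cases of practical interest

Put $U_t=QY_t=Q\varepsilon_t$, $Z_t=U_t\otimes W_t$ and $\mathcal G_t=\sigma(Y_s:s\ge t)$. Let $\|\cdot\|_2$ denote the $L^2$ norm of a Hilbert-valued random variable.

**Condition A.** $\{Y_t\}$ is ergodic, $\|Y_0\|_2+\|Z_0\|_2<\infty$, and
$$\sum_{l\ge1}\big(\|E[U_0|\mathcal G_l]\|_2+\|E[Z_0|\mathcal G_l]\|_2\big)<\infty .$$

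### 4.1 Mixing curves

Conditions C1–C4 imply Condition A. Mixing gives ergodicity, and C2 gives the moments. The variable $Z_0$ is a function of $Y_0,\dots,Y_p$, and $EZ_0=QA=0$. The maximal correlation coefficient is at most $\psi$ (Bradley 2005). Applied to each coordinate, this gives $\|E[Z_0|\mathcal G_l]\|_2\le\psi(l-p)\|Z_0\|_2$ for $l>p$. The same bound holds for $U_0$, and $\sum_l\psi(l)<\infty$.

### 4.2 Independent noise

**Condition B.** $\{X_t\}$ is strictly stationary and ergodic with $E\|X_0\|^2<\infty$. The $\varepsilon_t$ are i.i.d. and independent of $\{X_t\}$, with $E\|\varepsilon_0\|<\infty$ and $E\varepsilon_0=0$. Moreover, $Q\varepsilon_0$ is not almost surely zero.

The last requirement only excludes the case in which $\hat\theta_{d+1}=0$ identically. The signal may have long memory.

Suppose also that $E\|\varepsilon_0\|^2<\infty$. Then $U_0$ is centred and independent of $\mathcal G_1$, while $W_0$ is $\mathcal G_1$-measurable. So Condition A holds, and every term of its series vanishes. In this case we write
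$$\Sigma=\mathrm{Cov}(\varepsilon_0),\quad S=Q\Sigma Q,\quad V=\mathrm{Cov}(W_0),\quad \Gamma=RVR,\quad\Gamma_\circ=P\Gamma P+Q\Gamma Q.$$
For an operator $C$ on $H$, let $\Omega\boxtimes C$ be the operator on $H^m$ with blocks $\Omega_{ab}C$. Then
$$QVQ=\Omega\boxtimes S,\qquad P\Gamma Q=R(\Omega\boxtimes P\Sigma Q).\tag{4}$$

A centred Gaussian Hilbert–Schmidt operator $F:H^m\to H$ has *type* $(S,\Gamma)$ if
$$E\langle Fu,v\rangle\langle Fu',v'\rangle=\langle\Gamma u,u'\rangle\langle Sv,v'\rangle .$$
In eigenbases of $S$ and $\Gamma$, with eigenvalues $\sigma_i$ and $\gamma_j$, it is the matrix $(\sqrt{\sigma_i\gamma_j}\,\zeta_{ij})$ with independent standard normal $\zeta_{ij}$. We write $L(S,\Gamma)$ for a variable distributed as $\|F\|^2$. Its law depends only on the nonzero eigenvalues of $S$ and $\Gamma$.

## 5 Theoretical results

We first prove a perturbation bound and a Gaussian comparison, and then the five theorems. The following standard facts are used.

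**F1.** In a separable Hilbert space, suppose that $\langle T_n,f\rangle\Rightarrow\langle T,f\rangle$ for all $f$ and that $E\|T_n\|^2\to E\|T\|^2<\infty$. Then $T_n\Rightarrow T$. Indeed, Fatou's lemma makes the second moments outside a large finite-dimensional subspace uniformly small.

**F2.** For stationary ergodic square-integrable martingale differences $D_t$ in such a space, forward or reversed, $N^{-1/2}\sum_{t\le N}D_t\Rightarrow\mathcal N(0,\mathrm{Cov}\,D_0)$. This follows from Billingsley (1961) and F1.

**F3.** Let $\xi_{nt}$ be a centred, real, $p$-dependent array with $|\xi_{nt}|\le c_{nt}$, where $\max_tc_{nt}\to0$ and $\sum_tc_{nt}^2=O(1)$. If $\mathrm{Var}\sum_t\xi_{nt}\to\sigma^2$, then $\sum_t\xi_{nt}\Rightarrow\mathcal N(0,\sigma^2)$ (Ross 2011, Section 3.2).

**F4.** If $F\ne0$ is a centred Gaussian Hilbert–Schmidt operator, the distribution function of $\|F\|$ is continuous and strictly increasing on $[0,\infty)$. It vanishes at $0$, and on $(0,\infty)$ it is log-concave (Borell 1974) with values in $(0,1)$.

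**Proposition 1.** *Let $A_n$ and $A_n'$ be Hilbert–Schmidt operators converging to $A$ in operator norm. Let $\hat Q_n$ project onto the complement of the $d$ leading left singular vectors of $A_n$.*

*(a) We have $\|Q(A_n-A_n')R\|\le s_{d+1}(A_n)+s_{d+1}(A_n')+o(1)\|A_n-A_n'\|$.*

*(b) If $Q_n$ are orthogonal projectors of corank $d$ with $\|Q_n-Q\|\to0$, then*
$$\|\hat Q_nA_n-Q_nA_nR\|_{\mathcal S}=o(1)\|Q_nA_n\|_{\mathcal S}.$$

*Proof.* Let $\hat R_n$ and $\hat R_n'$ be the corresponding right projectors of $A_n$ and $A_n'$. Since $s_d(A)>0=s_{d+1}(A)$, we have $\hat Q_n\to Q$ and $\hat R_n,\hat R_n'\to R$ in norm. Part (a) follows from
$$\|\hat Q_n(A_n-A_n')\hat R_n'\|\le\|\hat Q_nA_n\|+\|A_n'\hat R_n'\|=s_{d+1}(A_n)+s_{d+1}(A_n').$$

For (b), take $A_n'=(\mathrm{Id}-Q_n)A_n$, which converges to $A$. Its rank is at most $d$, so $A_n'\hat R_n'=0$. Since $\hat Q_nA_n=\hat Q_nA_n\hat R_n$, we get
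$$\hat Q_nA_n-Q_nA_nR=\hat Q_nA_n(\hat R_n-\hat R_n')+(\hat Q_n-Q_n)Q_nA_n\hat R_n'+Q_nA_n(\hat R_n'-R).$$
Finally, $\|\hat Q_nA_n\|_{\mathcal S}\le\|Q_nA_n\|_{\mathcal S}$ by the Eckart–Young theorem. $\square$

By passing to subsequences, Proposition 1 also holds with convergence in probability.

**Proposition 2.** *Let $S\neq0$, $\Gamma_+$ and $\Gamma_-$ be covariance operators, with $\Gamma_+$ and $\Gamma_-$ unitarily equivalent. Put $\bar\Gamma=(\Gamma_++\Gamma_-)/2$. Then $L(S,\Gamma_+)$ is stochastically at most $2L(S,\bar\Gamma)$. If $\Gamma_+\ne\Gamma_-$, then*
$$E\,L(S,\bar\Gamma)^2<E\,L(S,\Gamma_+)^2 .$$

*Proof.* We have $-\bar\Gamma\le\Gamma_+-\bar\Gamma\le\bar\Gamma$. Hence there is a self-adjoint contraction $B$, vanishing on $\ker\bar\Gamma$, with $\Gamma_\pm=\bar\Gamma^{1/2}(\mathrm{Id}\pm B)\bar\Gamma^{1/2}$.

Let $F$ have type $(S,\bar\Gamma)$. Then $F(\mathrm{Id}\pm B)^{1/2}$ has type $\big(S,(\mathrm{Id}\pm B)^{1/2}\bar\Gamma(\mathrm{Id}\pm B)^{1/2}\big)$, and this last operator has the same nonzero eigenvalues as $\Gamma_\pm$. So both variables $L_\pm=\|F(\mathrm{Id}\pm B)F^*\|$ have the law of $L(S,\Gamma_+)$.

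Pointwise, $L_+\le2\|F\|^2$ and $\|F\|^2\le(L_++L_-)/2$. The first inequality proves the first claim. The second gives
$$E\|F\|^4\le EL_+^2-\tfrac14E(L_+-L_-)^2 .$$
If $B\ne0$, choose $g\perp\ker\bar\Gamma$ with $\langle Bg,g\rangle\ne0$, and an eigenvector $e$ of $S$ with positive eigenvalue. The point $e\otimes g$ belongs to the support of $F$, and $L_+\ne L_-$ at that point. By continuity, $E(L_+-L_-)^2>0$. $\square$

### 5.1 The null eigenvalues

**Theorem 1.** *Assume Condition A, which holds in particular under C1–C4. Then $N^{-1/2}\sum_{t\le N}Z_t$ converges in law to a centred Gaussian operator $G$, and the following hold.*

*(i) $n\hat Q\hat K\hat Q\Rightarrow GRG^*$ in trace norm. In particular,*
$$(n\hat\theta_{d+j})_{j\ge1}\Rightarrow\big(s_j(GR)^2\big)_{j\ge1}\quad\text{in }\ell^1 .$$

*(ii) With $K^+$ the Moore–Penrose inverse of $K$,*
$$n\sum_{j>d}\|P\hat\psi_j\|^2\Rightarrow\|GA^*K^+\|_{\mathcal S}^2 .$$

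*(iii) If $E[Z_0|\mathcal G_1]=0$, then $G$ has the covariance of $Z_0$. Under Condition B with $E\|\varepsilon_0\|^2<\infty$, the operator $GR$ has type $(S,\Gamma)$.*

*Proof.* The ergodic theorem and (2) give $\hat A\to A$ almost surely.

The series $h_t=\sum_{l\ge1}E[Z_{t-l}|\mathcal G_t]$ converges in $L^2$. The variables $D_t=Z_t+h_t-h_{t+1}$ are $\mathcal G_t$-measurable and satisfy $E[D_t|\mathcal G_{t+1}]=0$. The partial sums of $Z_t$ and $D_t$ differ by a term bounded in $L^2$. So F2 gives the convergence to $G$, with the covariance of $D_0$.

The same decomposition shows that averages of $U_t$ are $O_p(n^{-1/2})$. Apply $Q$ to (2). Each correction term becomes the product of such an average and a factor that tends to zero. Therefore
$$\sqrt n\,Q\hat A\Rightarrow G.\tag{5}$$

Proposition 1(b) now gives $\sqrt n\,\hat Q\hat A\Rightarrow GR$ in Hilbert–Schmidt norm. The map $F\mapsto FF^*$ is continuous into the trace class, and the ordered eigenvalues are continuous from there into $\ell^1$. This proves (i).

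For (ii), note that
$$\sum_{j>d}\|P\hat\psi_j\|^2=d-\mathrm{tr}(P\hat P)=\|Q\hat P\|_{\mathcal S}^2.\tag{6}$$
Moreover, $Q\hat P=(Q\hat A)\hat A^*\hat K_d^+$, where $\hat K_d^+=\sum_{j\le d}\hat\theta_j^{-1}\hat\psi_j\otimes\hat\psi_j\to K^+$. Now apply (5).

In (iii) we have $D_t=Z_t$. Under Condition B, $U_0$ and $RW_0$ are independent, which gives the stated type. $\square$

The next theorem shows that the moment assumption on the noise cannot be weakened.

**Theorem 2.** *Assume Condition B and the multi-lag case.*

*(i) If $E\|\varepsilon_0\|^2<\infty$, then $n\hat\theta_{d+1}\Rightarrow L(S,\Gamma)$, which is almost surely positive.*

*(ii) If $E\|\varepsilon_0\|^2=\infty$, then $n\hat\theta_{d+1}\to\infty$ in probability.*

*Outside the multi-lag case, (i) still holds, and the conclusion of (ii) holds whenever $E\|Q\varepsilon_0\|^2=\infty$.*

*Proof.* Part (i) follows from Theorem 1, because $S\ne0$ and $Q\Gamma Q=\Omega\boxtimes S\ne0$.

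For (ii), define the seminorm $\nu$ by
$$\nu(v)^2=\sum_k\|R(w_kv)\|^2=\nu(Pv)^2+\mathrm{tr}(\Omega)\|Qv\|^2 .$$
On the finite-dimensional space $\mathscr M$ its kernel is $\mathscr D$. By (3), $\nu$ is equivalent to the norm of $H$ in the multi-lag case. So it suffices to prove divergence when $E\nu(\varepsilon_0)^2=\infty$. We use the classical symmetrization of concentration functions, applied to a sparse, bounded part of the noise.

*Step 1: a second sample.* Fix $c$ with $\Pr(\|\varepsilon_0\|\le c)>0$. Let $\tilde\varepsilon_t$ be i.i.d. with the law of $\varepsilon_0$ given $\|\varepsilon_0\|\le c$. Let $\kappa_t$ be fair $\{0,1\}$-valued coins. Take these variables independent of each other and of the data.

Call $t$ *active* if $\kappa_t=1$, if $\kappa_s=0$ for $0<|s-t|\le p$, and if $\|\varepsilon_s\|\le c$ for $|s-t|\le p$. Set $\varepsilon_t'=\tilde\varepsilon_t$ at active times and $\varepsilon_t'=\varepsilon_t$ otherwise. Primes will denote statistics of $Y_t'=X_t+\varepsilon_t'$.

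Let $\mathcal H$ be generated by the signal, the coins, all the indicators $1\{\|\varepsilon_s\|\le c\}$, and the noise at inactive times. Given $\mathcal H$, the variables $\varepsilon_t$ and $\tilde\varepsilon_t$ at active times are i.i.d. Hence the two samples are conditionally i.i.d., and Jensen's inequality gives
$$\Pr(n\hat\theta_{d+1}\le x^2)^2\le\Pr(n\hat\theta_{d+1}\le x^2,\ n\hat\theta'_{d+1}\le x^2).\tag{7}$$
Since $E\|Y_0\|\|W_0\|<\infty$, both $\hat A$ and $\hat A'$ converge to $A$.

*Step 2: the difference is asymptotically Gaussian.* Put $\eta_t=\varepsilon_t-\varepsilon_t'$ and
$$\Delta_t=\eta_t\otimes W_t+\sum_kY_{t-k}\otimes w_k\eta_t .$$
Active times are more than $p$ apart, so no product $Y_t\otimes Y_{t+k}$ with $1\le k\le p$ has both factors changed. Up to finitely many boundary terms,
$$\sum_{t\le N}(Y_t\otimes W_t-Y_t'\otimes W_t')=\sum_{t\le N}\Delta_t .$$

The sequence $\Delta_t$ is stationary and ergodic. It is square integrable, because the noise is bounded near active times. Given $\mathcal H$ its terms are independent and centred, so they are martingale differences.

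Each average in the correction terms of (2) is $o_p(1)$ and differs between the two samples by $O_p(n^{-1/2})$. Those terms therefore differ by $o_p(n^{-1/2})$. By F2,
$$\sqrt n(\hat A-\hat A')\Rightarrow\Theta_c,$$
where $\Theta_c$ is centred Gaussian with the covariance of $\Delta_0$.

Choose a unit vector $f\in\mathscr M^\perp$ for which $\langle\varepsilon_0,f\rangle$ is nondegenerate. By (7) and Proposition 1(a),
$$\limsup_n\Pr(n\hat\theta_{d+1}\le x^2)^2\le\Pr(\|R\Theta_c^*f\|\le2x+1).\tag{8}$$

*Step 3: removing the truncation.* We have
$$R\Delta_0^*f=\langle\eta_0,f\rangle RW_0+\sum_k\langle\varepsilon_{-k},f\rangle R(w_k\eta_0).$$
Given that $0$ is active, $\varepsilon_{-p},\dots,\varepsilon_p,\tilde\varepsilon_0$ are i.i.d. and independent of the signal. Taking the conditional variance over $\varepsilon_{-1},\dots,\varepsilon_{-p}$ gives
$$\tau_c:=E\|R\Theta_c^*f\|^2\ge\Pr(0\text{ is active})\;\mathrm{Var}\langle\tilde\varepsilon_0,f\rangle\;E\nu(\tilde\varepsilon_0-\tilde\varepsilon_1)^2 .$$
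As $c\to\infty$, the first factor tends to $2^{-2p-1}$ and the second stays bounded away from zero. The third tends to $E\nu(\varepsilon_0-\varepsilon_1)^2=\infty$. So $\tau_c\to\infty$.

A centred Gaussian vector $g$ with covariance eigenvalues $\lambda_i$ satisfies
$$Ee^{-\|g\|^2/2}=\prod_i(1+\lambda_i)^{-1/2}\le(1+E\|g\|^2)^{-1/2}.$$
Hence the right side of (8) is at most $e^{(2x+1)^2/2}(1+\tau_c)^{-1/2}$, which tends to zero. $\square$

After self-normalization, a form of (1) holds without stationarity or moments.

**Theorem 3.** *Let $n\ge4$ and $1\le N\le n-p$. Let $X_1,\dots,X_n$ be arbitrary random elements of $\mathscr M$, and suppose that $\varepsilon_1,\dots,\varepsilon_n$ are exchangeable given them. With $\hat v=N^{-1}\sum_{t=1}^n\|y_t\|^2$ and $0/0=0$,*
$$E\left[\frac1{\hat v^2}\max\Big\{\sum_{j>d}\hat\theta_j,\ \hat\theta_d\sum_{j>d}\|P\hat\psi_j\|^2\Big\}\right]\le\frac{5p\|w\|^2}{n-3}.$$

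*Proof.* Both terms in the maximum are at most $\|Q\hat A\|_{\mathcal S}^2=\sum_j\hat\theta_j\|Q\hat\psi_j\|^2$, by the Eckart–Young theorem and (6). In turn,
$$\|Q\hat A\|_{\mathcal S}^2\le\|w\|^2\sum_k\|Q\hat M_k\|_{\mathcal S}^2 .$$
Put $T_k=NQ\hat M_k$ and $\mathsf v=N\hat v$. It suffices to show that $E\|T_k\|_{\mathcal S}^2/\mathsf v^2\le5/(n-3)$.

Write $x_t=X_t-\bar X$ and $e_t=\varepsilon_t-\bar\varepsilon$. By exchangeability and conditioning, we may take the $x_t$ fixed and $e_t=a_{\pi(t)}$. Here $\pi$ is a uniform permutation and the $a_i$ are fixed with $\sum_ia_i=0$. Let $\mathsf x=\sum_t\|x_t\|^2$ and $\mathsf e=\sum_i\|a_i\|^2$.

With $C=\sum_ia_i\otimes a_i$, we have $E[e_t\otimes e_t]=C/n$ and $E[e_t\otimes e_s]=-C/(n(n-1))$ for $s\ne t$. Consequently
$$E\Big\|\sum_{t\le N}e_t\otimes x_{t+k}\Big\|_{\mathcal S}^2\le\frac{\mathsf e\mathsf x}{n-1},\qquad E\Big(\sum_{t\le n}\langle e_t,x_t\rangle\Big)^2\le\frac{\mathsf e\mathsf x}{n-1}.\tag{9}$$

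Next let $g_{ij}=\langle a_i,a_j\rangle$, $\mathsf d=\sum_ig_{ii}^2$ and $\mathsf f=\sum_{i,j}g_{ij}^2$, so that $\mathsf d\le\mathsf f\le\mathsf e^2$. The rows of $(g_{ij})$ sum to zero. Summing over pairwise distinct indices therefore gives
$$\sum g_{ii}g_{jj}=\mathsf e^2-\mathsf d,\qquad \sum g_{ij}g_{jl}=2\mathsf d-\mathsf f\le\mathsf d,\qquad \sum g_{ij}g_{lr}=\mathsf e^2+2\mathsf f-6\mathsf d\le3\mathsf e^2 .$$
Expand $\|\sum_{t\le N}e_t\otimes e_{t+k}\|_{\mathcal S}^2$ as a double sum over $t$ and $s$. The three patterns above occur for $s=t$, for $|s-t|=k$, and for the remaining pairs. Their numbers are at most $n-1$, $2(n-2)$ and $(n-1)(n-2)$. Hence
$$E\Big\|\sum_{t\le N}e_t\otimes e_{t+k}\Big\|_{\mathcal S}^2\le\frac{\mathsf e^2-\mathsf d}n+\frac{2\mathsf d}{n(n-1)}+\frac{3\mathsf e^2}{n(n-3)}\le\frac{\mathsf e^2}{n-3}.\tag{10}$$

Put $\mathsf v_0=\mathsf e+\mathsf x$, which we may assume positive. Since $Qy_t=Qe_t$, (9) and (10) give
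$$\|T_k\|_2\le\frac{\mathsf e+\sqrt{\mathsf e\mathsf x}}{\sqrt{n-3}}\le\frac{1+\sqrt2}2\,\frac{\mathsf v_0}{\sqrt{n-3}},\qquad\|\mathsf v-\mathsf v_0\|_2\le\frac{\mathsf v_0}{\sqrt{n-1}} .$$
By the Cauchy–Schwarz inequality, $\|T_k\|_{\mathcal S}\le\mathsf v$. Therefore
$$\frac{\|T_k\|_{\mathcal S}}{\mathsf v}\le\frac{\|T_k\|_{\mathcal S}+|\mathsf v-\mathsf v_0|}{\mathsf v_0}.$$
The claim follows because $\big((3+\sqrt2)/2\big)^2<5$. $\square$

### 5.2 The bootstrap tests

**Theorem 4.** *Assume Condition B with $E\|\varepsilon_0\|^2<\infty$, and apply the residual bootstrap with $r=d$. Write $L=L(S,\Gamma)$ and $L_\circ=L(S,\Gamma_\circ)$.*

*(i) Almost surely, the conditional law of $n\hat\theta^{\rm b}_{d+1}$ converges to the law of $L_\circ$. The size of the test converges to $\Pr(L>c_\alpha)$, where $c_\alpha$ is the upper $\alpha$-quantile of $L_\circ$.*

*(ii) The bootstrap is consistent, meaning that $L_\circ$ and $L$ have the same law, if and only if the range of $P\Sigma Q$ lies in $\mathscr D$. It is therefore always consistent for $m=1$. In the multi-lag case it is consistent if and only if $P\Sigma Q=0$. When it is inconsistent, the limiting size exceeds $\alpha$ for all $\alpha$ in some interval.*

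*(iii) Let $H=L^2(\mathcal I)$, and fix any $w$ with $m\ge2$ and any $\alpha\in(0,1)$. The supremum of the limiting size is one, even over models with $d=1$ and Gaussian noise that satisfy C1–C4.*

*(iv) Doubling the critical value always gives limiting size at most $\alpha$. For $H=L^2(\mathcal I)$ and $w=I_p$ with $p\ge2$, no smaller factor does so for all models and all levels.*

*Proof.* (i) Put $x_t=\hat Py_t$. We fix a realization of the data on which the following almost sure statements hold:

* $\hat P\to P$ and $\max_{t\le n}\|x_t\|^2/n\to0$;
* $N^{-1}\sum_{t\le N}x_{t+k}\to0$ and $N^{-1}\sum_{t\le N}x_{t+k}\otimes x_{t+l}\to PE[Y_k\otimes Y_l]P$ in trace norm, for $0\le k,l\le p$;
* the law of $u_1^{\rm b}$ converges to that of $U_0$ in quadratic Wasserstein distance.

The first two follow from the ergodic theorem. For the third, the empirical law of the $U_t$ converges in that distance (Bickel and Freedman 1981, Section 8), and $n^{-1}\sum_t\|\hat Qy_t-U_t\|^2\to0$. From now on, probabilities refer to the resampling.

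The $u_t^{\rm b}$ are i.i.d. and centred, with bounded second moments. By orthogonality, the averages of $u_t^{\rm b}$, $x_t\otimes u^{\rm b}_{t+k}$, $u_t^{\rm b}\otimes x_{t+k}$ and $u_t^{\rm b}\otimes u_{t+k}^{\rm b}$ are $O_p(n^{-1/2})$ for $1\le k\le p$. By (2), $\hat A^{\rm b}\to A$ in probability, and $\sqrt n\,\hat Q\hat A^{\rm b}=T(u^{\rm b})+o_p(1)$, where
$$T(u)=N^{-1/2}\sum_{t\le N}u_t\otimes\sum_kw_k(x_{t+k}+u_{t+k}).$$

If $(u_t,u_t')$ are i.i.d. centred pairs, orthogonality also gives
$$E\|T(u)-T(u')\|_{\mathcal S}^2\le C\,E\|u_1-u_1'\|^2\,\big(1+E\|u_1\|^2+E\|u_1'\|^2\big),\tag{11}$$
with $C$ independent of $n$. By coupling, we may thus replace $u^{\rm b}$ with i.i.d. copies of $U_0$.

Now let $u_t$ be i.i.d. copies of the centred truncation of $U_0$ at level $c$, and let $S_c$ be their covariance. The summands of $T(u)$ are centred, orthogonal and $p$-dependent. They are bounded by a constant times $N^{-1/2}(1+\sum_k\|x_{t+k}\|)$. By F3 and F1, $T(u)$ converges to a Gaussian operator of type $(S_c,\,PVP+\Omega\boxtimes S_c)$.

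Let $c\to\infty$ and use (11) and (4). It follows that $\sqrt n\,\hat Q\hat A^{\rm b}$ converges to a Gaussian operator of type $(S,\,PVP+QVQ)$. Apply Proposition 1(b) with $Q_n=\hat Q$. Since $R(PVP+QVQ)R=\Gamma_\circ$, we obtain $n\hat\theta^{\rm b}_{d+1}\Rightarrow L_\circ$. The statement on the size follows from Theorem 1 and F4.

(ii) With the reflection $J=P-Q$, we have $\Gamma_\circ=(\Gamma+J\Gamma J)/2$. By (4) and the invertibility of $\Omega$, the equality $\Gamma=J\Gamma J$ holds exactly when the range of $P\Sigma Q$ lies in $\mathscr D$. In that case $\Gamma_\circ=\Gamma$.

Otherwise Proposition 2 gives
$$0<EL^2-EL_\circ^2=\int_0^\infty2x\,\{\Pr(L>x)-\Pr(L_\circ>x)\}\,dx .$$
By F4, the integrand is positive on some interval, and this interval corresponds to an interval of levels. The special cases follow from (3).

(iii) Let $\varphi,\chi_0,\dots,\chi_q$ be orthonormal. Let $\xi_t$ be the stationary symmetric Markov chain on $\{-1,1\}$ with $E\xi_0\xi_k=\rho^k$. Choose $\rho\in(0,1)$ so that $a=\sum_kw_k\rho^k\ne0$. With independent standard normal $\zeta_{ti}$ and $\tau,\beta>0$, set
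$$X_t=\tau\xi_t\varphi,\qquad\varepsilon_t=\zeta_{t0}(\beta\varphi+\chi_0)+q^{-1/4}\sum_{i=1}^q\zeta_{ti}\chi_i .$$
Here $\psi(l)\le\rho^l$, and C1–C4 hold with $d=1$.

Let $R_0$ project $\mathbb R^m$ onto $a^\perp$, and let $\Psi=w(\rho^{|k-l|})_{k,l}w^\top$. Then
$$S=1\oplus q^{-1/2}I_q,\qquad\Gamma=\Lambda\oplus q^{-1/2}(\Omega\boxtimes I_q),$$
where
$$\Lambda=\begin{pmatrix}\Lambda_{11}&\beta R_0\Omega\\ \beta\Omega R_0&\Omega\end{pmatrix},\qquad\Lambda_{11}=R_0(\tau^2\Psi+\beta^2\Omega)R_0 .$$
The operator $\Gamma_\circ$ has the same form, with $\Lambda$ replaced by $\Lambda_\circ=\Lambda_{11}\oplus\Omega$.

Take $\tau=1$. Since $R_0\ne0$, we can fix $\beta$ so large that $\|\Lambda_{11}\|>\mathrm{tr}\,\Omega$. Then $\|\Lambda_\circ\|=\|\Lambda_{11}\|$. A leading eigenvector $g$ of $\Lambda_{11}$ satisfies $\beta\Omega R_0g=\beta\Omega g\ne0$. Applying $\Lambda$ to $(g,0)$ therefore shows that
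$$\|\Lambda\|>\|\Lambda_\circ\|>\mathrm{tr}\,\Omega .$$

Split a Gaussian matrix of type $(S,\Gamma)$ into four blocks along the two direct sums, and let $q\to\infty$. The diagonal blocks have norm $O_p(1)$, because a $q\times mq$ standard Gaussian matrix has norm $O_p(\sqrt q)$. By the law of large numbers, the squared norms of the off-diagonal blocks, divided by $\sqrt q$, converge to $\mathrm{tr}\,\Omega$ and $\|\Lambda\|$.

Hence $L/\sqrt q\to\|\Lambda\|$ in probability. In the same way, $L_\circ/\sqrt q\to\|\Lambda_\circ\|$. It follows that $\Pr(L>c_\alpha)\to1$.

(iv) The first claim follows from Proposition 2. For the second, take $\beta=1$ in the example and omit $\chi_1,\dots,\chi_q$. Then $L$ is a finite weighted sum of $\chi_1^2$ variables, so $\log\Pr(L>x)\sim-x/(2\|\Lambda\|)$ as $x\to\infty$. The same holds for $L_\circ$ with $\Lambda_\circ$.

As $\alpha\to0$, the ratio of the upper $\alpha$-quantiles of $L$ and $L_\circ$ thus tends to $\|\Lambda\|/\|\Lambda_\circ\|$. For $\Omega=I_p$, this ratio tends to $2$ as $\tau\to0$. $\square$

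The residual bootstrap fails because it separates $Q\varepsilon_t$ from $P\varepsilon_t$. With several lags, $\ker A$ meets $\mathscr M^m$, so their correlation enters the limit law. The multiplier bootstrap keeps them together.

**Theorem 5.** *Assume Condition A, $E[Z_0|\mathcal G_1]=0$ and $\|Z_0R\|_2>0$. The rejection probability of the multiplier test tends to $\alpha$ if $r=d$, and to one if $r<d$. Hence the smallest $r$ that is not rejected equals $d$ with probability tending to $1-\alpha$.*

These hypotheses hold under Condition B with finite noise variance. They also allow errors that are centred and independent given the signal, with a variance that depends on it.

*Proof.* Let $r=d$, and write $\hat Qy_t=\hat QU_t+\hat QPY_t-\hat Q\bar Y$. Since $\hat Q\to Q$, $\hat R_d\to R$ and $\bar Y\to0$, the ergodic theorem gives
$$N^{-1}\sum_t\|\hat QU_t\otimes\hat R_d\hat W_t-Z_tR\|_{\mathcal S}^2\to0 .$$
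The other two terms of $\hat Qy_t$ have a mean square contribution of at most
$$2\Big(\|\hat QP\|^2\max_{t\le n}\|Y_t\|^2+\|\bar Y\|^2\Big)N^{-1}\sum_t\|\hat W_t\|^2 .$$
This is $o_p(1)$, because $\|\hat QP\|^2=O_p(n^{-1})$ by Theorem 1 and $\max_{t\le n}\|Y_t\|^2=o_p(n)$.

So, given the data, the operator defining $L_d^{\rm mult}$ differs from $N^{-1/2}\sum_tg_tZ_tR$ by $o_p(1)$ in mean square. The latter operator is conditionally Gaussian. By the ergodic theorem, its covariance converges in trace norm to that of $Z_0R$. F1, Theorem 1 and F4 now give the limit $\alpha$.

If $r<d$, the conditional mean of $L_r^{\rm mult}$ is at most $\max_t\|y_t\|^2\,N^{-1}\sum_t\|\hat W_t\|^2=o_p(n)$. The critical value is then $o_p(n)$, whereas $\hat\theta_{r+1}$ has a positive limit. $\square$

## 6 Application

In the simulation design of Fonseca and Pinheiro, $p=5$ and $d\ge2$. The signal has independent Gaussian AR(1) scores on the functions $\varphi_l(x)=\sqrt2\cos(\pi lx)$, $l\le d$, on $[0,1]$. The noise is i.i.d., with independent Gaussian scores on finitely many functions $\zeta_i(x)=\sqrt2\sin(\pi ix)$, including $\zeta_2$.

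This design does not satisfy C1, since a $\psi$-mixing stationary Gaussian sequence is finitely dependent (Ibragimov and Linnik 1971, Section 17.3). It does satisfy Condition B with finite variance, and $M_1$ has rank $d$. So Theorems 1, 2 and 5 apply.

The operator $P\Sigma Q$ is a positive combination of the operators $P\zeta_i\otimes Q\zeta_i$. The functions $Q\zeta_i$ are linearly independent, and $\langle\varphi_1,\zeta_2\rangle=8/(3\pi)$. Hence $P\Sigma Q\ne0$, and by Theorem 4 the residual bootstrap is inconsistent in this design. The distortion in the published simulations is mild, but Theorem 4(iii) shows that this need not be so in other models.

## 7 Discussion

We have replaced the rates (1) by limit laws under weaker assumptions, for aggregate and non-aggregate data alike. For i.i.d. noise in the multi-lag case, we have found the exact condition for the rate $n^{-1}$ and the exact condition for consistency of the residual bootstrap.

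The results have some limits. The root-$n$ rates for $\hat K$ and its nonzero eigenvalues are left as they were. For a single lag, we have shown only that $E\|Q\varepsilon_0\|^2<\infty$ is necessary. The level in Theorem 5 is attained model by model, and we do not claim uniformity over weak signals. The thresholded and wavestrap variants of the bootstrap are not analysed here.
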